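\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\real}{\mathbf{real}}
\newcommand{\rt}{\mathsf{root}}
\newcommand{\mn}{\mathsf{min}}
\newcommand{\df}{\mathsf{diff}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sq}{\mathrm{sq}}
\newcommand{\Zero}{\mathbf{0}}
\newcommand{\Root}{\mathbf{Root}}
\newcommand{\Min}{\mathbf{Min}}
\newcommand{\QQ}{\mathcal{Q}}

\begin{document}

\title[Calls, Roots and Minima]{Calls, Roots and Minima:\\
A Generic Local Classification of Second-Order Functionals
with Finitely Supported Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
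We classify the smooth second-order functions whose gradients have the finite
form used by reverse-mode automatic differentiation. We work in the
diffeological semantics of Huot, Staton and V\'ak\'ar, with all smooth
first-order operations available. Consider a functional of type
$(\real^n\to\real)\to\real$, defined on an open set, whose gradient at every
argument is a finite weighted sum of point evaluations. We show that, near
every argument in a dense open set, it is definable with one extra primitive:
the minimum value of a convex function of one real variable. Moreover, on a
dense open set, it has locally one of exactly three strengths. It is an
ordinary program, or it is interdefinable with scalar root finding, or it is
interdefinable with scalar minimisation. We also treat gradients that involve
higher derivatives at finitely many points. In the same local and generic
sense, and in the presence of a derivative operator, there are then exactly
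two strengths, and root finding is complete.
\end{abstract}

\maketitle

\section{Introduction}

Automatic differentiation (AD) applies to programs that take functions as
arguments. Huot, Staton and V\'ak\'ar~\cite{hsv} interpret such programs as
smooth maps of diffeological spaces, and use this interpretation to prove AD
correct. They also point to a gap between the model and the language
\cite[\S7.2]{hsv}. The function spaces of the model are infinite-dimensional,
whereas a program inspects its argument at only finitely many points. They
suggest that an intensional model, such as game semantics, may capture this
finiteness better than differential geometry does.

Part of this finiteness can be stated geometrically. If a program $\Phi$ has
type $(\real^n\to\real)\to\real$, then its gradient at $f$ has the form
\begin{equation}\label{eq:atomic}
  d\Phi_f(h)=c_1\,h(p_1)+\dots+c_m\,h(p_m).
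\end{equation}
We call a smooth functional \emph{atomic} if all its gradients have this form.
The property matters for language design. In the reverse-mode translation
of~\cite{chad}, a cotangent vector to a function is a finite formal sum of
weighted arguments. A new primitive must therefore be atomic if it is to have
a correct derivative in that representation. In this paper we find out what
the atomic functionals are.

\subsubsection*{Atomic functionals that are not programs}
Two examples are familiar from implicit differentiation. If $a$ is a simple
zero of $g$, then $a$ has gradient $h\mapsto-h(a)/g'(a)$. If $g$ has a
nondegenerate minimum at $a$, then the minimum value has gradient
$h\mapsto h(a)$. Neither can be computed by a fixed number of calls to $g$.

There are many others: solutions of systems of equations, periodic points,
saddle values, distances between graphs. Also, a functional might satisfy
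\eqref{eq:atomic} for reasons that have nothing to do with solving equations.
We show that, locally and generically, it cannot, and that the first two
examples account for all the rest (Fig.~\ref{fig:overview}). Here, and
throughout, the language contains every smooth function $\RR^k\to\RR$ as an
operation, and \emph{generic} means ``on a dense open set of arguments''.

\begin{figure}[b]
\centering
\begin{tabular}{ll}
\hline
When $f$ is perturbed near a point $p_i$, that point moves
  & $\Phi$ is as strong as\\
\hline
for no $i$ & an ordinary program\\
for some $i$, but only in response to the value of $f$ & scalar root finding\\
for some $i$, in response to the slope of $f$ & scalar minimisation\\
\hline
\end{tabular}
\caption{The generic local classification of atomic functionals.}
\label{fig:overview}
\end{figure}

\subsubsection*{From finite gradients to finite equations}
The difficulty is that the points $p_i$ in~\eqref{eq:atomic} depend on $f$,
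and we assume nothing about how they do. The symmetry of the second derivative
of $\Phi$ forces them to respond only to a finite jet of $f$ at the points
themselves. This circular dependence is a finite system of equations, and we
can write it down using the restriction of $\Phi$ to a finite-dimensional
space. If the system is triangular, it is a program. If it is not, we feed
$\Phi$ arguments that turn the circularity into a general-purpose solver.

\subsubsection*{Related work and context}
The pattern of our results comes from PCF. Plotkin~\cite{plotkin} showed that
a parallel conditional makes every finite element of the Scott model
definable. Here minimisation plays the part of the parallel conditional.
Relative definability in the Scott model gives Sazonov's degrees of
parallelism~\cite{sazonov}, of which there are infinitely
many~\cite{bucciarelli}. For generic germs of atomic functionals we find
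three.

Sherman, Michel and Carbin~\cite{lambdas} give a semantics for differentiable
root finding and optimisation as higher-order primitives. Their derivative
rules, which come from the implicit function and envelope theorems, are
widely used in AD~\cite{blondel,margossian}. That work goes from a solver to
its gradient, and we go in the other direction. Sinander's converse envelope
theorem~\cite{sinander} answers a different question, since there the
objective function is given.

The closest earlier result that we know is in geometry.
Voronov~\cite{voronov} introduced nonlinear maps of function algebras whose
derivatives are algebra homomorphisms, and asked whether they all arise from
generating functions. Khudaverdian~\cite{khudaverdian} proved this for formal
power series. For real-valued maps, this is the case $m=1$, $c_1=1$
of~\eqref{eq:atomic}. Our Theorem~\ref{thm:min} gives such a formula for
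smooth functionals with any number of points and variable weights. We borrow
from~\cite{khudaverdian} the idea of obtaining the generating function by
evaluating on linear functions. Lemma~\ref{lem:rigid} is modelled on the
rulings of developable hypersurfaces~\cite{hartman}. It is also related to the
nonlinear Peetre theorem~\cite{slovak}, where the point of evaluation does not
move with the argument.

\subsubsection*{Summary of contributions}
All results concern smooth real-valued functionals on open subsets of
$C^\infty(\RR^n)$. Definability is exact equality on a neighbourhood.
\begin{itemize}
\item Near any argument at which the number of points in~\eqref{eq:atomic} is
  locally constant, an atomic functional is a critical value of an ordinary
  program, and is definable from scalar minimisation
  (Theorem~\ref{thm:min}). This characterises generic local definability by a
  condition on first derivatives (Corollary~\ref{cor:iff}).
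\item Generically and locally, atomic functionals have exactly three degrees
  of definability (Theorem~\ref{thm:three}).
\item Suppose the gradients are finitely supported distributions of any order,
  and a derivative operator is available. Then, generically and locally, root
  finding is complete and there are exactly two degrees
  (Theorems~\ref{thm:root} and~\ref{thm:two}).
\item All these behaviours occur for total functionals, and so in the model
  of~\cite{hsv} itself (Appendix~\ref{app:total}).
\end{itemize}

\section{Rudiments: gradients of second-order functions}\label{sec:rudiments}

\subsection{Smooth functionals}
We write $C_n$ for $C^\infty(\RR^n)$, the interpretation of $\real^n\to\real$.
It carries the Fr\'echet topology of locally uniform convergence of all
derivatives. A \emph{functional} is a map $\Phi:U\to\RR$, with
$U\subseteq C_n$ open, that is smooth in the diffeological sense. That is,
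$u\mapsto\Phi(f_u)$ is smooth whenever $(u,x)\mapsto f_u(x)$ is smooth, $u$
ranges over an open subset of a Euclidean space, and each $f_u$ lies in $U$.

We use the following standard facts about smooth maps on open subsets of
finite products of the spaces $C_n$ and $\RR^k$ \cite[\S\S3--5]{km}. They are
continuous, and they can be curried. The derivative
\[
  d\Phi_f(h)=\tfrac{d}{dt}\big|_{t=0}\Phi(f+th)
\]
is linear in $h$, is smooth in $(f,h)$, and obeys the chain rule. The second
derivative $d^2\Phi_f(h,k)$ is symmetric.

In particular, the \emph{gradient} $d\Phi_f$ is a distribution. If its support
is finite, then it is a finite linear combination of maps
$h\mapsto\partial^\alpha h(p)$ \cite[Theorem~2.3.4]{hormander}.

\begin{defi}
The \emph{sites} of $\Phi$ at $f$ are the points of the support of $d\Phi_f$.
A functional is \emph{finitary} if it has finitely many sites at every $f$ in
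its domain. It is \emph{atomic} if every $d\Phi_f$ has the
form~\eqref{eq:atomic}.
\end{defi}

We assume no bound on the number of sites, and no continuity of the sites in
$f$. By the \emph{$s$-jet} of $h$ at $p$ we mean the tuple
$(\partial^\alpha h(p))_{|\alpha|\le s}$.

\subsection{Three examples}
We write $\id(x)=x$ and $\sq(x)=x^2$.

\begin{example}[Roots]
Suppose that $g\in C_1$ has $g'>0$ on $[-1,1]$ and $g(-1)<0<g(1)$. Let
$\rt(g)$ be its unique zero $a\in(-1,1)$. The domain is an open neighbourhood
of $\id$. By the implicit function theorem $\rt$ is smooth, with gradient
$h\mapsto-h(a)/g'(a)$.
\end{example}

\begin{example}[Minima]
Suppose that $g'$ is in the domain of $\rt$, and let $a=\rt(g')$. Let
$\mn(g)=g(a)$, the least value of $g$ on $[-1,1]$. The domain is an open
neighbourhood of $\sq$, and the gradient is $h\mapsto h(a)$.
\end{example}

\begin{example}[Derivatives]
The total functional $\df(g)=g'(0)$ is finitary but not atomic. By nesting it
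we obtain the $s$-jet of a function of $n$ variables at any point. This is the
information supplied by the $(n,s)$-Taylor mode of~\cite{hsv}.
\end{example}

\section{A language with second-order primitives}\label{sec:language}

\subsection{Terms and definability}
We start from the simply typed language of \cite[\S3]{hsv}, with an operation
$\op$ for every smooth function $\RR^k\to\RR$. We add some functionals
$\Theta$ as constants. Consider terms of type $\real$ with one function
variable $f:\real^n\to\real$ and any number of real variables $u$. Up to the
treatment of tuples, their normal forms are
\[
  t\;::=\;u\;\mid\;\op(t_1,\dots,t_k)\;\mid\;f(t_1,\dots,t_n)\;\mid\;
  \Theta(\lambda u_1\dots u_l.\,t).
\]
We work with these forms directly.

Since constants may be partial, we say that a term is \emph{safe} on an open
set $V\subseteq C_n$ if, inductively, the argument of every occurrence of a
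constant lies in the domain of that constant, for all $f\in V$ and all values
of the real variables. A safe term denotes a smooth map
$V\times\RR^k\to\RR$. A functional $\Phi$ is \emph{definable near $f_0$} from
some constants if it agrees, on a neighbourhood of $f_0$, with a safe term
that uses only those constants. We freely use smooth functions that are given
only near a point as operations, after multiplying them by a cut-off function.

\begin{defi}
A \emph{germ} $(\Phi,f_0)$ is a functional with a point of its domain. We
write $(\Psi,g_0)\preceq(\Phi,f_0)$ if, for every sufficiently small open
neighbourhood $V$ of $f_0$, the functional $\Psi$ is definable near $g_0$ from
$\Phi|_V$. We write $\preceq_\partial$ if $\df$ may also be used. The induced
equivalences are $\simeq$ and $\simeq_\partial$.
\end{defi}

Both relations are transitive, by substitution. We name three germs:
\[
  \Zero=(0,0),\qquad \Root=(\rt,\id),\qquad \Min=(\mn,\sq).
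\]
Thus $(\Phi,f_0)\simeq\Zero$ says that, near $f_0$, the functional $\Phi$ is
an ordinary program.

\begin{lem}[Gradients of terms]\label{lem:terms}
Let $t$ be a safe term whose constants are among $\rt$, $\mn$ and $\df$. Its
gradient in $f$ has the form
\[
  h\mapsto\sum_{j=1}^N c_j(f,u)\,\partial^{\alpha_j}h\bigl(p_j(f,u)\bigr),
\]
with $N$ and the $\alpha_j$ fixed and with $c_j,p_j$ smooth. If $\df$ does not
occur, every $\alpha_j$ is $0$.
\end{lem}

\begin{proof}
By induction on $t$, using the chain rule. A call $f(t_1,\dots,t_n)$
contributes one new summand $h(t_1,\dots,t_n)$. For $\rt$ and $\mn$, we
evaluate the gradient of the body at a point that depends smoothly on $(f,u)$,
and multiply by a smooth factor. For $\df$, we differentiate the gradient of
the body in the bound variable, which preserves the form.
\end{proof}

\subsection{Solving systems with scalar solvers}
Since solvers can be nested, one variable at a time is enough. The argument is
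Gaussian elimination, or Beki\v{c}'s elimination of simultaneous
recursion~\cite{bekic}.

\begin{lem}[Elimination]\label{lem:elim}
Let $f\mapsto z(f)\in\RR^d$ be continuous near $f_0$.
\begin{enumerate}
\item Let $E(z;f)$ be a $d$-tuple of terms, safe near $f_0$. Suppose that
  $E(z(f);f)=0$ and that $\partial_zE(z(f_0);f_0)$ is invertible. Then, for
  every open neighbourhood $V$ of $\id$ in the domain of $\rt$, each
  coordinate of $z(f)$ is definable near $f_0$ from $\rt|_V$ and the constants
  of $E$.
\item Let $L(z;f)$ be a term, safe near $f_0$. Suppose that
  $\partial_zL(z(f);f)=0$ and that $\partial_z^2L(z(f_0);f_0)$ is invertible.
  Then, for every open neighbourhood $V$ of $\sq$ in the domain of $\mn$, the
  value $L(z(f);f)$ is definable near $f_0$ from $\mn|_V$ and the constants of
  $L$.
\end{enumerate}
\end{lem}

\begin{proof}
We use induction on $d$; the case $d=0$ is trivial. Assume $z(f_0)=0$, and
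write $z=(z',z_d)$.

(1) After multiplying $E$ by a matrix, $\partial_zE(0;f_0)$ is the identity.
Then the function $v\mapsto E_d(0,\varepsilon v;f_0)/\varepsilon$ tends to
$\id$ in $C_1$ as $\varepsilon\to0$. Fix $\varepsilon>0$ for which it lies in
$V$. By continuity, $v\mapsto E_d(z',\varepsilon v;f)/\varepsilon$ lies in $V$
for $f$ near $f_0$ and $z'$ in a box around $0$. Let $\rho$ be a smooth map
from $\RR^{d-1}$ into that box that is the identity near $0$. The term
\[
  \zeta(z';f)=\varepsilon\cdot
  \rt\bigl(\lambda v.\,E_d(\rho(z'),\varepsilon v;f)/\varepsilon\bigr)
\]
is safe near $f_0$. For $f$ near $f_0$ we have $|z_d(f)|<\varepsilon$, so
$z_d(f)=\zeta(z'(f);f)$ by uniqueness of the zero. Also
$\partial_{z'}\zeta(0;f_0)=0$. Substituting $\zeta$ for $z_d$ in
$E_1,\dots,E_{d-1}$ therefore gives equations for $z'(f)$ whose Jacobian at
$(0;f_0)$ is again the identity. The induction hypothesis applies.

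(2) Let $L_0=L(0;f_0)$. After a linear change of $z$, the Hessian at $(0;f_0)$
is diagonal, with entries $2\sigma_i$ where $\sigma_i=\pm1$. Then
$v\mapsto\sigma_d(L(0,\varepsilon v;f_0)-L_0)/\varepsilon^2$ tends to $\sq$.
Choose $\varepsilon$ and $\rho$ as before, and put
\[
  L'(z';f)=L_0+\sigma_d\,\varepsilon^2\cdot
  \mn\bigl(\lambda v.\,\sigma_d\,(L(\rho(z'),\varepsilon v;f)-L_0)/\varepsilon^2\bigr).
\]
For $z'$ near $0$, this is $L(z',\zeta(z';f);f)$, where $\zeta(z';f)$ is the
unique zero of $\partial_{z_d}L(z',-;f)$ in $(-\varepsilon,\varepsilon)$. As
before, $z_d(f)=\zeta(z'(f);f)$ and $\partial_{z'}\zeta(0;f_0)=0$. Hence
$z'(f)$ is a critical point of $L'$, with value $L(z(f);f)$. The Hessian of
$L'$ at $(0;f_0)$ is diagonal with entries $2\sigma_1,\dots,2\sigma_{d-1}$.
The induction hypothesis applies.
\end{proof}

\subsection{The solvers differ in strength}

\begin{prop}\label{prop:strict}
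\leavevmode
\begin{enumerate}
\item The functional $\rt$ is not definable from $\df$ near any point.
\item The functional $\mn$ is not definable from $\rt$ near any point.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Consider a term, with function variable $g$, whose only constant is $\df$.
By induction and symbolic differentiation, it computes as follows. It reads
jets of $g$ at points $y_1,\dots,y_N$, where each $y_k$ is a function of the
jets read before, and it returns a function of all these jets.

Suppose that it agrees with $\rt$ on a nonempty open set $V$. For $g\in V$,
the root must be one of the $y_k$. Otherwise a small bump at the root,
vanishing near every $y_k$, would change the root and leave the result
unchanged. Choose $g\in V$ for which the least $k$ with $y_k=\rt(g)$ is as
large as possible. Add to $g$ a small bump that is nonzero at $y_k$ and
vanishes near $y_1,\dots,y_{k-1}$. The new function lies in $V$ and has the
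same $y_1,\dots,y_k$. None of these is its root, which contradicts the choice
of $g$.

(2) Let $t$ be safe on $V$, with $\rt$ as its only constant. We claim that for
each $(g,u)$ there is a finite set $Z$ such that $t(\tilde g,u)=t(g,u)$
whenever $\tilde g\in V$ agrees with $g$ on $Z$. This is by induction on $t$,
and the only case of interest is $\rt(\lambda v.\,t')$. If its value is $a$,
take the set $Z$ for $t'$ at $(g,u,a)$. Then $t'(\tilde g,u,a)=0$, so $a$ is
also the root for $\tilde g$.

There is no such set for $\mn$. Let $a$ be the minimiser of $g$, and let $h$
vanish on $Z\cup\{a\}$ with $h'(a)\ne0$. Then
$\mn(g+\varepsilon h)<\mn(g)$ for small $\varepsilon\neq0$.
\end{proof}

\section{Finitary functionals are generically finite-dimensional}
\label{sec:structure}

In this section $\Phi:U\to\RR$ is a finitary functional.

\subsection{Charts}
We first restrict to open sets on which the sites neither appear nor collide.

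\begin{defi}
A \emph{chart} is a nonempty convex open set $W\subseteq U$ with the following
data.
\begin{itemize}
\item There are open balls $B_1,\dots,B_m\subseteq\RR^n$, and functions
  $\chi_i\in C_n$ with disjoint compact supports, such that $\chi_i=1$ on
  $B_i$.
\item Each $f\in W$ has exactly $m$ sites $p_i(f)\in B_i$, and
  \begin{equation}\label{eq:gradient}
    d\Phi_f(k)=\sum_{i=1}^m\sum_{|\alpha|\le R}
      c_{i\alpha}(f)\,\partial^\alpha k(p_i(f)),
  \end{equation}
  where $R$ is fixed and the maps $p_i$ and $c_{i\alpha}$ are smooth.
\item Each $p_i(f)$ is a smooth function of finitely many numbers
  $d\Phi_f(k)$, for fixed $k\in C_n$.
\end{itemize}
When $\Phi$ is atomic we take $R=0$ and write $c_i$ for $c_{i0}$; these
weights are nonzero. A point of $U$ is \emph{regular} if it lies in a chart.
\end{defi}

A nonempty convex open subset of a chart is again a chart.

\begin{lem}\label{lem:charts}
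The regular points form a dense open subset of $U$. If $\Phi$ is atomic, they
are the points at which the number of sites is locally constant.
\end{lem}

\begin{proof}
A lower semicontinuous function $\nu$ from a Baire space to $\mathbb N$ is
locally constant on a dense open set. Indeed, inside any nonempty open set,
one of the closed sets $\{\nu\le j\}$ has interior points, and on that
interior $\nu$ attains its maximum on an open set.

If a ball contains a site of $f_0$, then $d\Phi_{f_0}(k)\ne0$ for some $k$
supported in the ball. This inequality persists for $f$ near $f_0$, so the
ball contains a site of $f$. Hence the number of sites is lower
semicontinuous. Near a point where it is locally constant, the same
observation provides balls $B_i$ that contain exactly one site $p_i(f)$ each,
and shows that $p_i$ is continuous. Choose the $\chi_i$, and write
$D_i^f(k)=d\Phi_f(\chi_ik)$.

The order of $D_i^f$ is the largest $|\alpha|$ for which
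$D_i^f((x-p_i(f))^\alpha)\neq0$. It too is lower semicontinuous. So, on a
dense open set, the number of sites and their orders $R_i$ are all locally
constant. In the atomic case the orders are always $0$. It remains to
construct a chart around such a point $f_0$.

Fix $i$, and write $D=D_i^{f_0}$, $p=p_i(f_0)$ and $r=R_i$. The $r$-th powers
of linear forms span the homogeneous polynomials of degree $r$. So there is a
linear form $\ell$ with $\gamma=D(\ell(x-p)^r)\ne0$. Consider the $n$
equations
\[
  D_i^f\bigl(\ell(x-y)^r\,(x-y)\bigr)=0
\]
in the unknown $y\in\RR^n$. They are polynomial in $y$ and in the moments
$D_i^f(x^\beta)$ with $|\beta|\le r+1$. They hold at $y=p_i(f)$, since $D_i^f$
has order $r$. At $(f_0,p)$, their derivative in $y$ is
\[
  e\mapsto-\gamma e-r\,\ell(e)\,b,
  \qquad b=D\bigl(\ell(x-p)^{r-1}(x-p)\bigr),
\]
where the second summand is absent if $r=0$. We have $\ell(b)=\gamma$. If $e$
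is in the kernel, applying $\ell$ gives $(r+1)\gamma\,\ell(e)=0$, and then
$e=0$. By the implicit function theorem and the continuity of $p_i$, the site
$p_i(f)$ is a smooth function of the moments for $f$ near $f_0$. Finally,
$c_{i\alpha}(f)=D_i^f((x-p_i(f))^\alpha)/\alpha!$ is smooth.
\end{proof}

\subsection{Only the jets at the sites matter}
Fix a chart $W$, and write $p=(p_1,\dots,p_m)$. We call an integer $s\ge R$ a
\emph{jet bound} for $W$ if, for all $f\in W$, we have $dp_f(h)=0$ whenever
the $s$-jets of $h$ vanish at all the sites of $f$.

Given $s$, let $\QQ$ be the finite-dimensional space of functions
$\sum_i\chi_iq_i$, where the $q_i$ are polynomials of degree at most $s$. For
$y=(y_1,\dots,y_m)$, let $T_yh\in\QQ$ be the function whose $q_i$ is the
Taylor polynomial of degree $s$ of $h$ at $y_i$.

\begin{lem}[Rigidity]\label{lem:rigid}
The integer $R+1$ is a jet bound. Let $s$ be any jet bound, and let $f,g\in W$
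have the same $s$-jets at the sites of $f$. Then $p(g)=p(f)$ and
$\Phi(g)=\Phi(f)$. If $s\ge R+1$, then also $d\Phi_g=d\Phi_f$.
\end{lem}

\begin{proof}
Differentiating~\eqref{eq:gradient} in the direction $h$ gives
\begin{equation}\label{eq:hessian}
  d^2\Phi_f(h,k)=\sum_{i,\alpha}\Bigl(
    dc_{i\alpha}(h)\,\partial^\alpha k(p_i)
    +c_{i\alpha}\,\nabla\partial^\alpha k(p_i)\cdot dp_i(h)\Bigr).
\end{equation}
This vanishes if the $(R+1)$-jets of $k$ vanish at the sites. By symmetry, if
the $(R+1)$-jets of $h$ vanish at the sites, then $d^2\Phi_f(h,k)=0$ for every
$k$. Since $p$ is a smooth function of finitely many numbers $d\Phi_f(k)$, we
then have $dp_f(h)=0$. So $R+1$ is a jet bound.

Now put $h=g-f$, $f_t=f+th$ and $y(t)=p(f_t)$, for $0\le t\le1$. As $s$ is a
jet bound,
\[
  y'(t)=dp_{f_t}(T_{y(t)}h)
  =\sum_{j}\sum_{|\alpha|\le s}A_{j\alpha}(t)\,\partial^\alpha h(y_j(t)),
\]
where $A_{j\alpha}(t)=dp_{f_t}\bigl(\chi_j\,(x-p_j(f_t))^\alpha/\alpha!\bigr)$
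is continuous in $t$. Regard this as a differential equation for $y$, with the
$A_{j\alpha}$ as given coefficients. Its right-hand side is locally Lipschitz
in $y$. The constant $p(f)$ is a solution, because the $s$-jets of $h$ vanish
there. By uniqueness, $y(t)=p(f)$ for all $t$.

Since $s\ge R$, it follows that $\frac d{dt}\Phi(f_t)=d\Phi_{f_t}(h)=0$. If
$s\ge R+1$, then also $\frac d{dt}d\Phi_{f_t}(k)=d^2\Phi_{f_t}(h,k)=0$ for
every $k$.
\end{proof}

We can now recover $\Phi$ from its restriction to a finite-dimensional space.
Fix $f_0\in W$ and a jet bound $s$. For $w\in\QQ$ near $0$, and $f$ near
$f_0$, put
\[
  S(w)=\Phi(f_0+w),\qquad \pi(w)=p(f_0+w),\qquad w(f)=T_{p(f)}(f-f_0).
\]
The maps $S$ and $\pi$ are ordinary smooth functions of finitely many real
variables, so we may use them as operations.

\begin{prop}\label{prop:finite}
For $f$ near $f_0$, we have $p(f)=\pi(w(f))$ and
\begin{equation}\label{eq:fixed}
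  \Phi(f)=S(w(f)),\qquad w(f)=T_{\pi(w(f))}(f-f_0).
\end{equation}
If $s\ge R+1$, then also $d\Phi_f=d\Phi_{f_0+w(f)}$.
\end{prop}

\begin{proof}
The map $f\mapsto w(f)$ is smooth and $w(f_0)=0$. So $g=f_0+w(f)$ lies in $W$
for $f$ near $f_0$. It has the same $s$-jets as $f$ at the sites of $f$. Apply
Lemma~\ref{lem:rigid}.
\end{proof}

\section{Completeness of the solvers}\label{sec:complete}

\begin{thm}[Completeness of roots with derivatives]\label{thm:root}
Let $\Phi$ be finitary and let $f_0$ be regular. Then
$(\Phi,f_0)\preceq_\partial\Root$. If $f_0$ lies in a chart with jet bound
$0$, then $(\Phi,f_0)\preceq\Root$.
\end{thm}

\begin{proof}
The coordinates of $E(w;f)=w-T_{\pi(w)}(f-f_0)$ are terms. They use $\df$ to
read the $s$-jets of $f$, and they use no constant if $s=0$.
By~\eqref{eq:fixed}, $E(w(f);f)=0$. Also $E(w;f_0)=w$, so the Jacobian at
$f_0$ is the identity. Lemma~\ref{lem:elim}(1) defines $w(f)$, and we apply
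$S$ to the result.
\end{proof}

For an atomic functional, the equations~\eqref{eq:fixed} may mention the slope
of $f$, which a term without $\df$ cannot read directly. However, they are the
conditions for a critical point of a term that does not mention slopes.

\begin{thm}[Completeness of minimisation]\label{thm:min}
Let $\Phi$ be atomic, with exactly $m$ sites at every $f$ near $f_0$. There is
a term $L(z;f)$, with no constants and $m$ calls to $f$, and there is a smooth
map $f\mapsto z(f)$, such that near $f_0$
\[
  \partial_zL(z(f);f)=0,\qquad \Phi(f)=L(z(f);f),
\]
and $\partial_z^2L(z(f_0);f_0)$ is invertible. Consequently
$(\Phi,f_0)\preceq\Min$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:charts}, $f_0$ lies in a chart. We use the jet bound $s=1$.
Let $z=(y,e,w)$, with $y\in(\RR^n)^m$, $e\in\RR^m$ and $w\in\QQ$. Put
\[
  L(y,e,w;f)=S(w)+\sum_{i=1}^m e_i\,(f-f_0-w)(y_i),
  \qquad z(f)=\bigl(p(f),c(f),w(f)\bigr).
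\]
The $1$-jets of $f-f_0-w(f)$ vanish at the sites of $f$. So, at $z(f)$, the
derivatives of $L$ in $y$ and $e$ vanish, and the value of $L$ is
$S(w(f))=\Phi(f)$. The derivative in $w$, in a direction $k\in\QQ$, is
\[
  d\Phi_{f_0+w(f)}(k)-\sum_ic_i(f)\,k(p_i(f)).
\]
This vanishes by the last part of Proposition~\ref{prop:finite}.

For nondegeneracy, write $w=\sum_i\chi_i\,(a_i+b_i\cdot x)$. For
$y_i\in B_i$,
\[
  L(y,e,w;f_0)=S(w)-\sum_i\bigl(a_ie_i+b_i\cdot e_iy_i\bigr).
\]
At $z(f_0)$ we have $w=0$, so the Hessian in the variables $((y,e),w)$ is
\[
  \begin{pmatrix}0&-J^{\mathsf T}\\-J&\partial^2_wS(0)\end{pmatrix},
\]
where $J$ is the Jacobian of $(y,e)\mapsto(e_i,e_iy_i)_{i}$. The weights
$e_i=c_i(f_0)$ are nonzero, so $J$ is invertible, and hence so is the Hessian.
The last claim follows from Lemma~\ref{lem:elim}(2).
\end{proof}

\begin{cor}\label{cor:iff}
Let $\Phi:U\to\RR$ be any functional.
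\begin{enumerate}
\item It is definable from $\mn$ near every point of some dense open subset of
  $U$ if and only if it is atomic on some dense open subset of $U$.
\item It is definable from $\rt$ and $\df$ near every point of some dense open
  subset of $U$ if and only if it is finitary on some dense open subset of
  $U$.
\end{enumerate}
\end{cor}

\begin{proof}
Lemma~\ref{lem:terms} gives the forward implications. The converses follow
from Lemma~\ref{lem:charts} and Theorems~\ref{thm:min} and~\ref{thm:root}.
\end{proof}

\section{Degrees of definability}\label{sec:degrees}

This section has three parts. We first record which sites depend on which. We
then show that a site that depends on itself yields a solver. Finally we
combine this with Section~\ref{sec:complete} to obtain the classification.

\subsection{The dependency graph}
Let $W$ be a chart for a finitary $\Phi$. By Lemma~\ref{lem:rigid}, the
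derivative $dp_i$ at $f$ is an $\RR^n$-valued distribution supported at the
sites. The \emph{dependency graph} at $f$ has vertices $1,\dots,m$, and an
edge $j\to i$ when $p_j(f)$ lies in the support of $dp_i$. Equivalently,
$dp_i(h)\neq0$ for some $h$ supported in $B_j$. A \emph{loop} is an edge
$i\to i$. Edges persist under small changes of $f$, so the graph is locally
constant on a dense open subset of $W$.

\begin{lem}\label{lem:noloops}
Suppose that the dependency graph is constant on a chart $W$ and has no loops.
Then $\Phi$ is definable from $\df$ near every $f_0\in W$. If $W$ has jet
bound $0$, then $\Phi$ is definable near $f_0$ without constants.
\end{lem}

\begin{proof}
We first show that the graph is transitive. Suppose that $j\to i$ and
$i\to k$ are edges and $j\to k$ is not. Take $f\in W$, and $h$ supported in
$B_j$ with $dp_i(h)\ne0$ at $f$. Since $j\to k$ is an edge nowhere on $W$, we
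have $p_k(g+th)=p_k(g)$ for all $g$ near $f$ and all small $t$.
Differentiating in $g$, we see that $dp_k$ is the same distribution at $f+th$
as at $f$. Since $i\to k$ is an edge, the support of this distribution meets
$B_i$ in the single point $p_i(f+th)$, and also in the single point $p_i(f)$.
So $p_i(f+th)=p_i(f)$ for small $t$, contrary to the choice of $h$.

A transitive graph without loops has no cycles. Number the sites so that
$j\to i$ implies $j<i$. Then, for $w=\sum_j\chi_jq_j$ near $0$, the point
$\pi_i(w)$ depends only on $q_1,\dots,q_{i-1}$. The second equation
of~\eqref{eq:fixed} now says that $q_i$ is the Taylor polynomial of $f-f_0$ at
$\pi_i(q_1,\dots,q_{i-1})$. A term can compute $q_1,\dots,q_m$ in turn, and
then apply $S$. If $s=0$, it needs only values of $f$.
\end{proof}

In the atomic case, $1$ is a jet bound. So there are vectors
$v_{ij}\in\RR^n$ and $n\times n$ matrices $M_{ij}$, smooth in $f$, such that
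\begin{equation}\label{eq:response}
  dp_i(h)=\sum_{j=1}^m\bigl(v_{ij}\,h(p_j)+M_{ij}\nabla h(p_j)\bigr).
\end{equation}
There is a loop at $i$ exactly when $v_{ii}\neq0$ or $M_{ii}\neq0$. A chart
has jet bound $0$ exactly when all the $M_{ij}$ vanish on it. If $h$ and $k$
vanish at the sites, then~\eqref{eq:hessian} becomes
$\sum_{i,j}c_i\nabla k(p_i)\cdot M_{ij}\nabla h(p_j)$. By symmetry,
\begin{equation}\label{eq:symmetry}
  c_iM_{ij}=c_jM_{ji}^{\mathsf T}.
\end{equation}

\begin{lem}\label{lem:diagonal}
Let $\Phi$ be atomic, and let $W$ be a chart on which all the $M_{ii}$ vanish.
Then all the $M_{ij}$ vanish on $W$.
\end{lem}

\begin{proof}
Fix $f_0\in W$ and $i\ne j$. Below, $p_i$, $c_i$ and $M_{ij}$ are evaluated at
$f_0$ unless another argument is shown. For small $\varepsilon\ne0$, and for
$b\in\RR^n$, let
\[
  f=f_0+\tfrac\varepsilon2\,\chi_j\,|x-p_j|^2,\qquad
  h=\chi_i\;b\cdot(x-p_i).
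\]
We use Proposition~\ref{prop:finite} with $s=1$. By Lemma~\ref{lem:rigid},
$f$ has the same sites as $f_0$, so $w(f)=0$. Let $\dot p$ and $\dot w$ be the
derivatives of $p(f+th)$ and $w(f+th)$ at $t=0$. The definition of $w$ gives
\[
  \dot w=h+\varepsilon\,\chi_j\;\dot p_j\cdot(x-p_j).
\]
From $p(f+th)=\pi(w(f+th))$ we get $\dot p=dp_{f_0}(\dot w)$. Since
$M_{ii}=M_{jj}=0$, equation~\eqref{eq:response} yields $\dot p_j=M_{ji}b$ and
$\dot p_i=\varepsilon M_{ij}\dot p_j$. On the other hand,
$\dot p_i=M_{ii}(f)\,b=0$. So $M_{ij}M_{ji}=0$. By~\eqref{eq:symmetry},
$M_{ij}M_{ij}^{\mathsf T}=0$, and therefore $M_{ij}=0$.
\end{proof}

\subsection{Extracting a solver from a loop}
The next proofs share one idea. We choose a small family of arguments on which
we know what $\Phi$ does. Given $g$, we write a term $F_g$ that touches one
member of the family at the sites of that member. Which member it touches
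depends on the solution that we seek. Rigidity then tells us what $\Phi$ does
at $F_g$.

\begin{lem}[Extracting roots]\label{lem:getroot}
Let $\Phi$ be finitary, let $W$ be a chart, and suppose that the dependency
graph at $f_0\in W$ has a loop. Then $\Root\preceq_\partial(\Phi,f_0)$. If $W$
has jet bound $0$, then $\Root\preceq(\Phi,f_0)$.
\end{lem}

\begin{proof}
Let the loop be at $1$. We take $g$ near $\id$, and write $a=\rt(g)$.

Suppose first that $0$ is a jet bound. Then $R=0$, and $dp_1(\chi_1)\ne0$ at
$f_0$. So the curve $t\mapsto p_1(f_0+t\chi_1)$ is an immersion at $0$. Choose
$\ell\in C_n$ with $\ell(p_1(f_0+t\chi_1))=t$ for small $t$, and put
\[
  F_g(x)=f_0(x)+\chi_1(x)\,\bigl(\ell(x)-g(\ell(x))\bigr).
\]
This is a term in $g$, and $F_{\id}=f_0$. So $F_g$ lies in any prescribed
neighbourhood of $f_0$ when $g$ is near enough to $\id$.

The functions $F_g$ and $f_0+a\chi_1$ agree at the sites of the latter. At the
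first site, $\ell=a$ and $a-g(a)=a$. At the others, $\chi_1$ vanishes. By
Lemma~\ref{lem:rigid}, $\Phi(F_g)=\sigma(a)$, where
$\sigma(t)=\Phi(f_0+t\chi_1)$. Since $\sigma'(0)=c_1(f_0)\ne0$, the function
$\sigma$ is locally invertible, and $\rt(g)=\sigma^{-1}(\Phi(F_g))$.

In general, let $s=R+1$. Choose $h$ supported in $B_1$ with $dp_1(h)\neq0$ at
$f_0$, and $\ell\in C_n$ with $\ell(p_1(f_0+th))=t$ for small $t$. We now need
contact of order $s$, and we obtain it from Newton's method. Let $\iota$ be a
smooth function with $\iota(y)=1/y$ near $1$. Let $N_g$ be the $s$-fold
iterate of
\[
  t\mapsto t-g(t)\,\iota(g'(t)).
\]
Then $N_g$ is definable from $\df$, and $N_{\id}=0$. By quadratic convergence,
$N_g(t)=a+O(|t-a|^{2^s})$ as $t\to a$. Put
\[
  F_g(x)=f_0(x)+h(x)\,N_g(\ell(x)).
\]
Again $F_{\id}=f_0$. Since $2^s>s$, the functions $F_g$ and $f_0+ah$ have the
same $s$-jets at the sites of the latter. By Lemma~\ref{lem:rigid},
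$\rt(g)=\ell(p_1(F_g))$.

It remains to define $p_1$ near $f_0$. By the definition of a chart, it is a
smooth function of finitely many numbers $d\Phi_f(k)$. Each of these is
\[
  \df\bigl(\lambda t.\,\Phi(\lambda x.\,f(x)+\rho(t)k(x))\bigr),
\]
where $\rho(t)=t$ near $0$. This term is safe if the range of $\rho$ is small
enough.
\end{proof}

\begin{lem}[Extracting minima]\label{lem:getmin}
Let $\Phi$ be atomic and let $f_0$ be regular. If $M_{ii}(f_0)\ne0$ for some
$i$, then $\Min\preceq(\Phi,f_0)$.
\end{lem}

\begin{proof}
Say $i=1$. By~\eqref{eq:symmetry}, $M_{11}(f_0)$ is symmetric. So there is a
vector $b$ with $\kappa=b\cdot M_{11}(f_0)\,b\ne0$. For small
$\alpha,\beta\in\RR$, put
\[
  \ell(x)=b\cdot(x-p_1(f_0)),\qquad
  f_{\alpha\beta}=f_0+\chi_1\,(\alpha+\beta\ell).
\]
Consider the following functions of $(\alpha,\beta)$:
\[
  t=\ell(p_1(f_{\alpha\beta})),\qquad y=\alpha+\beta t,\qquad
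  c=c_1(f_{\alpha\beta}).
\]
At the origin, $t=y=0$, $\partial t/\partial\beta=\kappa$ and $dy=d\alpha$. So
$(t,y)$ are local coordinates. Write $\Phi(f_{\alpha\beta})=G(t,y)$.
By~\eqref{eq:gradient},
\begin{equation}\label{eq:contact}
  dG=c\,(d\alpha+t\,d\beta)=c\,(dy-\beta\,dt).
\end{equation}
Thus $\partial_yG=c\ne0$ and $\partial_tG=-c\beta$.

Let $G_0(t)=G(t,0)$. Then $G_0'(0)=0$ and $G_0''(0)=-c_1(f_0)/\kappa\neq0$. By
the Morse lemma, near $0$ we have
\[
  G_0(t)=G_0(0)+\sigma\mu(t)^2,
\]
where $\sigma=\pm1$, $\mu\in C_1$, $\mu(0)=0$ and $\mu'(0)\ne0$. By the
implicit function theorem, there is a smooth $Y$ with $Y(t,0)=0$ and
$G(t,Y(t,v))=G_0(t)+\sigma v$ near $(0,0)$. After multiplication by a cut-off
function, $Y$ is total and $Y(t,0)=0$ for all $t$. For $g$ near $\sq$, define
the terms
\[
  q_g(t)=Y\bigl(t,\;g(\mu(t))-\mu(t)^2\bigr),\qquad
  F_g(x)=f_0(x)+\chi_1(x)\,q_g(\ell(x)).
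\]
Then $F_{\sq}=f_0$. For $g$ near $\sq$ and $t$ near $0$,
\begin{equation}\label{eq:pullback}
  G(t,q_g(t))=G_0(0)+\sigma\,g(\mu(t)).
\end{equation}

Let $t_*$ be the point near $0$ for which $\mu(t_*)$ is the minimiser of $g$.
Let $(\alpha,\beta)$ have coordinates $(t_*,q_g(t_*))$, so that
$q_g(t_*)=\alpha+\beta t_*$. The derivative of~\eqref{eq:pullback} vanishes at
$t_*$, and by~\eqref{eq:contact} this says that $q_g'(t_*)=\beta$. Hence $F_g$
and $f_{\alpha\beta}$ have the same $1$-jets at the sites of
$f_{\alpha\beta}$. By Lemma~\ref{lem:rigid},
\[
  \Phi(F_g)=G(t_*,q_g(t_*))=G_0(0)+\sigma\,\mn(g).
\]
So $\mn(g)=\sigma\,(\Phi(F_g)-G_0(0))$ for $g$ near $\sq$.
\end{proof}

\subsection{The classification}

\begin{thm}[Three degrees]\label{thm:three}
We have $\Zero\preceq\Root\preceq\Min$, and neither relation can be reversed.
Let $\Phi:U\to\RR$ be atomic. There is a dense open subset of $U$, consisting
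of regular points $f$, at each of which exactly one of the following holds.
\begin{enumerate}
\item All $M_{ii}(f)$ and all $v_{ii}(f)$ are zero, and $(\Phi,f)\simeq\Zero$.
\item All $M_{ii}(f)$ are zero, some $v_{ii}(f)$ is nonzero, and
  $(\Phi,f)\simeq\Root$.
\item Some $M_{ii}(f)$ is nonzero, and $(\Phi,f)\simeq\Min$.
\end{enumerate}
\end{thm}

\begin{proof}
The functional $\rt$ is atomic with one site, so $\Root\preceq\Min$ by
Theorem~\ref{thm:min}. Strictness is Proposition~\ref{prop:strict}.

The three cases exclude each other. By Lemma~\ref{lem:charts}, it suffices to
find, inside any chart $W$, a nonempty open set on which one of them holds.

Suppose that some $M_{ii}$ is nonzero somewhere on $W$. It is then nonzero on
an open set, and (3) holds there by Theorem~\ref{thm:min} and
Lemma~\ref{lem:getmin}.

Otherwise, $W$ has jet bound $0$ by Lemma~\ref{lem:diagonal}. If some $v_{ii}$
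is nonzero somewhere on $W$, then it is nonzero on an open set, and (2) holds
there by Theorem~\ref{thm:root} and Lemma~\ref{lem:getroot}.

In the remaining case there are no loops on $W$. Pass to a smaller chart on
which the dependency graph is constant. There (1) holds by
Lemma~\ref{lem:noloops}.
\end{proof}

\begin{thm}[Two degrees with derivatives]\label{thm:two}
Let $\Phi:U\to\RR$ be finitary. There is a dense open subset of $U$,
consisting of regular points $f$, at each of which exactly one of the
following holds.
\begin{enumerate}
\item The dependency graph has no loop, and $(\Phi,f)\simeq_\partial\Zero$.
\item The dependency graph has a loop, and $(\Phi,f)\simeq_\partial\Root$.
\end{enumerate}
The germs $\Zero$ and $\Root$ are not equivalent under $\simeq_\partial$.
\end{thm}

\begin{proof}
Take the regular points at which the dependency graph is locally constant.
Apply Lemma~\ref{lem:noloops} in the first case, and Theorem~\ref{thm:root}
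with Lemma~\ref{lem:getroot} in the second. The last sentence is
Proposition~\ref{prop:strict}(1).
\end{proof}

\section{Discussion and future work}\label{sec:discussion}

\subsection{Summary}
At second order, locally and generically, ordinary derivatives describe the
finiteness that is discussed in \cite[\S7.2]{hsv}. The first derivative of a
functional decides whether it is a program with access to a minimiser. If it
is, then the second derivative, through $v_{ii}$ and $M_{ii}$, decides whether
the minimiser is needed, whether a root finder is enough, or whether plain
calls are enough. No intensional information is used.

This also bears on the design of reverse-mode AD. Take any extension of the
language by smooth constants, of any types, in which gradients with respect to
a first-order function are correctly returned as finite weighted lists of
points. Its terms of type $(\real^n\to\real)\to\real$ denote atomic
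functionals. So, locally and generically, they express nothing that $\mn$ does
not.

\subsection{The restrictions}

\subsubsection*{Exceptional arguments}
The restriction to a dense open set cannot be removed. For $j\ge1$, let
$\theta_j$ be a nonzero smooth function supported in $(\frac1{j+1},\frac1j)$,
whose derivatives of order at most $j$ are bounded by $2^{-j}$. Put
\[
  \Phi(f)=\sum_{j\ge1}\theta_j(f(0))\sum_{i=1}^jf(1/i).
\]
Along any smooth family of arguments, the series converges locally uniformly
with all its derivatives. At each $f$, at most one summand has a nonzero
gradient. So $\Phi$ is atomic. Its number of sites is unbounded in every
neighbourhood of $0$. By Lemma~\ref{lem:terms}, it is not definable near $0$
from $\rt$, $\mn$ and $\df$.

\subsubsection*{First-order operations and cost}
We allow all smooth first-order operations in order to isolate what is new at
second order. The operations that we use are built from $f_0$ and from
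finite-dimensional restrictions of $\Phi$. We do not claim that they belong to
any fixed numerical library. Nor is the nesting in Lemma~\ref{lem:elim} meant
as an algorithm: an implementation would solve the finite system directly.

\subsubsection*{Open questions}
We have not classified finitary functionals under $\preceq$, where $\df$ is
not given. There are at least two further degrees, those of $\df$ and of the
minimiser $g\mapsto\rt(g')$. Neither is atomic, and they differ because the
second has a loop. We have also not treated types of order three or more.
There the sites are themselves functions, and the analogue
of~\eqref{eq:fixed} is an infinite-dimensional system.

\appendix

\section{Every germ comes from a total functional}\label{app:total}

The model of~\cite{hsv} contains only total functions, while $\rt$ and $\mn$
are partial. We show that this makes no difference locally. The construction
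adapts the classical smooth bump function on $c_0$, which depends locally on
finitely many coordinates (see~\cite{bonic}).

\begin{prop}
Let $\Phi:U\to\RR$ be atomic (respectively, finitary), and let $f_0\in U$.
There is an atomic (respectively, finitary) functional on all of $C_n$ that
agrees with $\Phi$ near $f_0$.
\end{prop}

\begin{proof}
Choose integers $r$ and $N$, and $\delta>0$, such that $U$ contains the closed
set
\[
  \{f:\|f-f_0\|_{C^r(K)}\le4\delta\},\qquad K=[-N,N]^n.
\]
For $x\in K$ and $j\ge0$, let $x^{(j)}$ be $x$ rounded down to the grid
$2^{-j}\mathbb Z^n$. For $|\alpha|\le r$, let $\Delta_j^\alpha g(x)$ be the
forward difference quotient of $g$ at $x^{(j)}$, of multi-order $\alpha$ and
step $2^{-j}$. It is an average of $\partial^\alpha g$ over points within
distance $O(2^{-j})$ of $x$. So
\[
  |\Delta_j^\alpha g(x)-\partial^\alpha g(x)|\le C\,2^{-j}\|g\|,
\]
where $\|g\|$ is the $C^{r+1}$ norm on a fixed larger cube.

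Let $\Lambda_0$ be the set of maps $g\mapsto\Delta_0^\alpha g(x)$. For
$j\ge1$, let $\Lambda_j$ be the set of maps
\[
  g\mapsto2^{j/2}\bigl(\Delta_j^\alpha g(x)-\Delta_{j-1}^\alpha g(x)\bigr).
\]
Here $x$ ranges over $K$, and $|\alpha|\le r$. Each $\Lambda_j$ is a finite
set of finite linear combinations of point evaluations. For
$\ell\in\Lambda_j$ we have $|\ell(g)|\le C'2^{-j/2}\|g\|$.

Let $\theta$ be smooth, supported in $[-1,1]$, and equal to $1$ near $0$. Put
\[
  \omega(g)=\prod_{j\ge0}\;\prod_{\ell\in\Lambda_j}\theta(\ell(g)/\delta).
\]
On a set where $\|g\|$ is bounded, all but finitely many factors are $1$. So
$\omega$ is smooth and atomic, and $\omega=1$ near $0$. If $\omega(g)\ne0$,
then telescoping gives
\[
  |\partial^\alpha g(x)|\le\delta\sum_{j\ge0}2^{-j/2}<4\delta
\]
for all $x\in K$ and $|\alpha|\le r$. Hence $\omega(f-f_0)\,\Phi(f)$, extended
by zero outside $U$, is smooth. By the product rule, it is atomic or finitary
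when $\Phi$ is.
\end{proof}

\end{document}
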